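# A Dimension Gap That Traps Score-based Greedy Search in Partially Observed Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable Greedy Equivalence Search (LGES) learns a linear Gaussian causal model by deleting edges for as long as the likelihood stays maximal. Its guarantee is stated for generalized N factor models, although its target, a best-fitting model of least dimension, is correct for arbitrary latent structure. We show that the deletion principle does not extend to that generality, and that the obstruction is asymptotically as large as possible. Specifically, we construct two nested models on $n$ observed variables such that every DAG model between them, with any number of latent variables, has either dimension $O(n^{5/3})$ or codimension $O(n^{5/3})$. Consecutive models in the inclusion order can therefore differ by $(1-o(1))n^2/2$ dimensions, whereas without latent variables they always differ by one. Once a search reaches the larger model, no sequence of likelihood-preserving deletions and equivalence moves brings it to the low-dimensional side. A trap of quadratic dimension persists when the truth is a one factor model and the search begins at the initial state of LGES.

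## 1 Introduction and Related Work

Greedy Equivalence Search (GES) rests on a structural fact. If one DAG model contains another, one can pass from the larger to the smaller by changing representatives within an equivalence class and deleting single edges (Meek, 1997; Chickering, 2002). Each deletion lowers the dimension by one, so a model that fits the data but is too large can always be improved by a small step.

For linear Gaussian models with latent variables, Ng et al. (2024) and Dong et al. (2026) identify the right target. Under generalized faithfulness, a graph of least dimension among those of maximal likelihood has the same equality constraints as the truth. This holds without graphical assumptions. Dong et al. also introduce LGES, which starts from a large graph and accepts a proposed deletion whenever the likelihood remains maximal. It never computes a dimension. Their correctness theorem concerns Generalized N Factor Models (GNFMs) and a particular schedule of deletions.

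This leaves a gap between the scope of the score and the scope of the search. One might hope to close it with richer deletion operators, or with a complete description of equivalent graphs, such as Dai et al. (2026) obtained for non-Gaussian noise. We therefore ask: *if a search may delete any set of edges and move to any equivalent graph, can it always descend to the truth? If not, how large a step can be needed?*

Our contributions are as follows.

- We determine the largest dimension difference between consecutive latent DAG models on $n$ observed variables. It is $\binom{n+1}{2}-O(n^{5/3})$, almost the dimension of the space of all covariance matrices (Theorem 1 and Corollary 1).
- We exhibit a graph that fits a fully observed truth exactly, but from which every deletion search stays almost saturated (Corollary 2).
- We embed this example in the setting of LGES. The truth becomes a GNFM, and the trap is reached from the LGES initial state by deletions that all preserve the maximal likelihood (Theorem 2). The order in which deletions are proposed is thus essential even for GNFMs.

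Appendix A discusses earlier work further, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Problem Setting

A *graph* $\mathcal G$ is a finite DAG whose vertices include a set $\mathbf X$ of $n$ observed variables. The other vertices are latent, and their number and position are unrestricted. The variables satisfy $\mathbf V=F^{T}\mathbf V+\epsilon$. Here $F$ is supported on the edges, with zero coefficients allowed, and the noise terms are independent centered Gaussians with variances $\omega_v>0$.

Let $\mathrm{An}(x)$ be the set of ancestors of $x$, including $x$. Let $B_{xv}$ be the total weight of the directed paths from $v$ to $x$. It is a nonzero polynomial in $F$ exactly when $v\in\mathrm{An}(x)$. Covariances are given by

$$\sigma_{xy}=\sum_{v}\omega_vB_{xv}B_{yv}.\tag{1}$$

We write $\sigma_{xy\cdot\mathbf S}$ for a partial covariance, and $\equiv$ for equality at all parameter values of the graph under discussion.

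**Definition 1 (Inclusion Order).** Let $\mathcal M(\mathcal G)$ be the set of covariance matrices of $\mathbf X$ generated by $\mathcal G$. Let $\mathcal V(\mathcal G)$ be its Zariski closure, and put $\dim\mathcal G=\dim\mathcal V(\mathcal G)$. We write $\mathcal G_1\preceq\mathcal G_2$ if $\mathcal V(\mathcal G_1)\subseteq\mathcal V(\mathcal G_2)$, that is, if every equality constraint of $\mathcal G_2$ holds in $\mathcal G_1$. Graphs with the same variety are *algebraically equivalent*. Two distinct nested varieties of graphs are *consecutive* if no graph has a variety strictly between them.

Each $\mathcal V(\mathcal G)$ is irreducible, so a strict inclusion increases the dimension. A subgraph $\mathcal G'$ of $\mathcal G$ satisfies $\mathcal G'\preceq\mathcal G$. We treat the removal of a latent vertex as the deletion of its edges.

### 2.2 Likelihood Score

For a sample of size $N$ with covariance $\hat\Sigma$, the likelihood score of $\mathcal G$ is $-N\ell(\mathcal G,\hat\Sigma)$ plus a term that does not depend on $\mathcal G$, where

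$$\ell(\mathcal G,\hat\Sigma)=\inf_{\Sigma\in\mathcal M(\mathcal G)}\mathrm{KL}\big(\mathcal N(0,\hat\Sigma)\,\|\,\mathcal N(0,\Sigma)\big).$$

We say that $\mathcal G$ *fits* the population covariance $\Sigma^*$ if $\ell(\mathcal G,\Sigma^*)=0$. This means that $\Sigma^*$ lies in the Euclidean closure of $\mathcal M(\mathcal G)$, and it implies $\Sigma^*\in\mathcal V(\mathcal G)$.

**Assumption 1 (Genericity).** The covariance $\Sigma^*$ of the true graph $\mathcal G^*$ lies in $\mathcal V(\mathcal G)$ only if $\mathcal G^*\preceq\mathcal G$.

This follows from the generalized faithfulness assumption of Dong et al. (2026). It holds for almost all parameters of $\mathcal G^*$, because each of the countably many graphs excludes a null set.

## 3 A Dimension Gap for Partially Observed Causal Models

### 3.1 The True Graph and the Trap

Consider a collider $a\to m\leftarrow d$. It can be fitted in the wrong order $a,m,d$, using an edge $a\to d$ that cancels the path through $m$. GES escapes by reversing $m\to d$ and then deleting $a\to d$. We block this escape with tetrad constraints, which forbid the reversal until $\sigma_{ad}$ vanishes identically. We then couple many such colliders so that they can only be repaired together.

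**Definition 2 (Tower).** A *tower of size $k\ge2$* is an ordered list of observed variables, divided into $k$ consecutive layers. Layer $l$ consists of the blocks

$$\mathbf M_l,\ \mathbf D_{l,1},\ \dots,\ \mathbf D_{l,k}$$

in this order, each containing $k$ variables. Put $\mathbf D_l=\bigcup_i\mathbf D_{l,i}$ and $\mathbf D_{<l}=\bigcup_{j<l}\mathbf D_j$. The blocks $\mathbf D_{l,i}$ with $l\ge2$ are called *probed*. For a probed block $\mathbf K$, let $\mathbf S_{\mathbf K}$ be the set of all variables that precede $\mathbf K$ in its tower.

We use two towers, one of size $b\ge2$ and one of size $2$, together with three kinds of auxiliary observed variables.

- Each probed block $\mathbf K$ has a *probe* $T_{\mathbf K}$.
- Each layer $l\ge2$ of each tower has a *collector* $P_l$. We write $\mathbf C_l$ for the union of $\mathbf D_l$ and the whole other tower.
- For each collector $P$ of one tower and each probed block $\mathbf K$ of the other, there is an *outcome* $Y_{P,\mathbf K}$.

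This makes $b^3+3b^2+b+12$ variables. Given $n$, we take the largest $b$ for which this number is at most $n$, and add isolated observed variables to reach $n$. Thus $n=b^3+O(b^2)$.

**Definition 3 (True Graph).** The graph $\mathcal G^*$ has no latent variables. Its parent sets are as follows.

| Variable | Parents in $\mathcal G^*$ |
|---|---|
| a member of $\mathbf D_l$ | none |
| a member of $\mathbf M_l$ | $\mathbf D_{<l}\cup\mathbf D_l$ of its own tower |
| $T_{\mathbf K}$ | $\mathbf S_{\mathbf K}$ |
| $P_l$ | $\mathbf C_l$ |
| $Y_{P,\mathbf K}$ | $\mathbf S_{\mathbf K}$ |

**Definition 4 (Trap).** In $\mathcal G^\dagger$, each tower is a complete DAG in its given order. The other edges between observed variables are $\mathbf C_l\to P_l$ and $P\to Y_{P,\mathbf K}$. The latent variables are all sources, and they are of four kinds.

1. For each tower variable $x$, a latent $h_x$ points to $x$ and to every $T_{\mathbf K}$ with $x\in\mathbf S_{\mathbf K}$.
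2. For each tower variable or collector $x$, a latent $g_x$ points to $x$. It also points to each outcome $Y_{P_l,\mathbf K}$, unless $x$ lies in layers $1,\dots,l-1$ of the tower of $P_l$.
3. For each outcome $Y=Y_{P,\mathbf K}$, a latent $h_Y$ points to $Y$ and to all probes except $T_{\mathbf K}$.
4. There are as many further latents as probes, each pointing to all probes. Likewise, there are as many further latents as outcomes, each pointing to all outcomes.

The trap has at most $2n$ latent variables.

**Lemma 1 (Properties of the Trap).** *There is a nonempty open set $\Theta$ of parameters of $\mathcal G^*$ whose covariances lie in $\mathcal M(\mathcal G^\dagger)$. In particular, $\mathcal G^*\preceq\mathcal G^\dagger$. Moreover, $\mathcal G^\dagger$ satisfies the following constraints for each of the two towers.*

- **(C1)** *$\sigma_{T_{\mathbf K}y\cdot\mathbf S_{\mathbf K}}\equiv0$ for every probed block $\mathbf K$ and every $y\in\mathbf K$.*
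- **(C2)** *$\sigma_{P_la\cdot\mathbf C_l}\equiv0$ for every $l\ge2$ and every $a\in\mathbf D_{<l}$.*
- **(C3)** *Let $l\ge2$, $a\in\mathbf D_{<l}$ and $P=P_l$. Let $\mathbf K$ be a probed block of the other tower, and put $T=T_{\mathbf K}$ and $Y=Y_{P,\mathbf K}$. Then*
$$\sigma_{aT}\equiv0\qquad\text{and}\qquad\sigma_{aY}\sigma_{TP}\equiv\sigma_{aP}\sigma_{TY}.$$

The tetrad in (C3) holds in the two graphs for different reasons. In $\mathcal G^\dagger$, both $a$ and $T$ are instruments for the edge $P\to Y$. In $\mathcal G^*$, both sides are zero.

### 3.2 The Models in Between

Call $\mathcal G$ *intermediate* if $\mathcal G^*\preceq\mathcal G\preceq\mathcal G^\dagger$. This is a condition on varieties, so an intermediate graph need not resemble either endpoint.

**Definition 5 (Quiet and Locked Towers).** A tower is *quiet* in $\mathcal G$ if $\sigma_{ad}\equiv0$ for all $l\ge2$, $a\in\mathbf D_{<l}$ and $d\in\mathbf D_l$. It is *locked* in $\mathcal G$ if $\mathbf S_{\mathbf K}\cap\mathrm{An}(T_{\mathbf K})=\emptyset$ for each of its probed blocks $\mathbf K$.

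Both towers are quiet in $\mathcal G^*$, and both are locked in $\mathcal G^\dagger$. The next two lemmas show that there are no other possibilities.

**Lemma 2 (One Dependence Locks the Other Tower).** *If a tower is not quiet in an intermediate graph, then the other tower is locked.*

**Lemma 3 (A Locked Tower Has Large Dimension).** *If a tower of size $k$ is locked in an intermediate graph $\mathcal G$, then it is not quiet, and $\dim\mathcal G\ge k^4\binom k2$.*

A single nonzero covariance between different sets $\mathbf D_l$ of the large tower therefore locks the small tower, which in turn locks the large one. Put

$$r_n=\binom{n+1}{2}-b^4\binom b2=O(n^{5/3}).$$

From now on, $n$ is large enough that $2r_n<\binom{n+1}2$.

**Theorem 1 (Dimension Gap).**

1. *Every intermediate graph $\mathcal G$, with any number of latent variables, satisfies*
$$\dim\mathcal G\le r_n\qquad\text{or}\qquad\dim\mathcal G\ge\binom{n+1}{2}-r_n .$$
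*We call it* low *in the first case and* high *in the second. The graph $\mathcal G^*$ is low, and $\mathcal G^\dagger$ is high.*
2. *Every intermediate subgraph of a high graph is high.*
3. *Turning a high graph into a low graph requires removing at least $n/4-O(n^{5/6})$ of its edges, whatever vertices and edges are added.*

**Corollary 1 (Largest Step in the Inclusion Order).** *The largest dimension difference between consecutive varieties of graphs on $n$ observed variables is $\binom{n+1}{2}-O(n^{5/3})$.*

**Remark 1.** The proof uses the relation $\mathcal G\preceq\mathcal G^\dagger$ only through (C1)–(C3). The dichotomy thus holds for every graph that satisfies these vanishing partial covariances and tetrads and whose variety contains that of $\mathcal G^*$.

## 4 Consequences for Score-based Greedy Search

### 4.1 General Deletion Search

We allow the search much more freedom than LGES has.

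**Definition 6 (Deletion Search).** A *deletion search* for $\Sigma^*$ is a sequence of graphs in which every step is of one of two kinds.

- **(E)** Move to any algebraically equivalent graph, with any number of latent variables.
- **(D)** Delete any set of edges, provided that the resulting graph fits $\Sigma^*$.

A backward step of GES is a step (E) followed by a step (D). The operators of LGES follow the same pattern, with sets of edges in place of single edges.

**Corollary 2 (Deletion Search Is Trapped).** *Let $\Sigma^*$ be generated by $\mathcal G^*$ with parameters in $\Theta$, and let Assumption 1 hold. From any supergraph of $\mathcal G^\dagger$, single-edge steps (D) lead to $\mathcal G^\dagger$. Every graph that a deletion search can reach from $\mathcal G^\dagger$ has dimension at least $\binom{n+1}2-r_n$, although $\dim\mathcal G^*\le r_n$.*

*The conclusion still holds if the search may also move from $\mathcal G$ to any fitting $\mathcal G'\preceq\mathcal G$ by an edit that removes fewer edges than the bound in Theorem 1(3).*

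### 4.2 A Trap for Generalized N Factor Models

For a graph $\mathcal G$, form $\widetilde{\mathcal G}$ by making each observed variable $x$ latent and giving it six observed children $x_1,\dots,x_6$, each with $x$ as its only parent. There are now $p=6n$ observed variables. The graph $\widetilde{\mathcal G}^*$ is a one factor model, and hence a GNFM whose latent groups are singletons.

The initial state of LGES has $\lfloor p/2\rfloor$ mutually adjacent latent variables, each a parent of every observed variable.

**Theorem 2 (A Trap below the Initial State of LGES).** *For almost all parameters of $\widetilde{\mathcal G}^*$ in a nonempty open set, the following hold.*

1. *Single-edge steps (D) lead from a DAG in the initial state of LGES to $\widetilde{\mathcal G}^\dagger$.*
2. *Every graph that a deletion search can reach from $\widetilde{\mathcal G}^\dagger$ has dimension at least $p^2/72-O(p^{5/3})$, whereas $\dim\widetilde{\mathcal G}^*=O(p^{5/3})$.*

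The deletions in part 1 are not proposed in the order that LGES uses, so this does not contradict its correctness theorem. It shows that starting from a supergraph of the truth and accepting only deletions that preserve the likelihood is insufficient, even for GNFMs.

**Remark 2.** The traps persist in large samples. Bound the number of latent variables, and accept a deletion when $\ell$ increases by at most $\delta_N$, where $\delta_N\to0$ and $N\delta_N\to\infty$. The choice $\delta_N=0.25\log N/N$ of Dong et al. qualifies. A fitting graph has $\ell\le\mathrm{KL}(\mathcal N(0,\hat\Sigma)\|\mathcal N(0,\Sigma^*))=O_P(1/N)$. For any other graph, $\ell$ is bounded away from zero when $\hat\Sigma$ is near $\Sigma^*$. There are finitely many graphs, so with probability tending to one the deletions accepted from fitting graphs are exactly the steps (D).

## 5 Conclusion

With latent variables, a single step in the inclusion order can span almost the whole space of covariance matrices. Neither larger deletions nor complete knowledge of algebraic equivalence lets a search cross the gap constructed here. A consistent greedy method for general partially observed models must avoid such states, make large edits that also add edges, or give up some constraints that it has already accepted.

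## References

A. Asiaee, S. Pal, J. O'Quinn, and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

R. Castelo and T. Kočka. On inclusion-driven learning of Bayesian networks. *JMLR*, 4, 2003.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

D. M. Chickering and C. Meek. Finding optimal Bayesian networks. *UAI*, 2002.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

X. Dong, I. Ng, H. Dai, J. Sun, X. Song, P. Spirtes, and K. Zhang. Score-based greedy search for structure identification of partially observed causal models. *ICLR*, 2026. arXiv:2510.04378.

Z. Hu and R. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

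S. Mani, P. Spirtes, and G. F. Cooper. A theoretical study of Y structures for causal discovery. *UAI*, 2006.

C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University, 1997.

I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024. arXiv:2605.20396.

C. Nowzohour, M. H. Maathuis, R. J. Evans, and P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electronic Journal of Statistics*, 11, 2017.

R. D. Shachter. Bayes-ball: The rational pastime. *UAI*, 1998.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

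T. van Ommen and J. M. Mooij. Algebraic equivalence of linear structural equation models. *UAI*, 2017.

## A Detailed Discussion about Related Work

**Inclusion orders.** Castelo and Kočka (2003) design searches around the models immediately above and below the current one. Corollary 1 shows how distant those neighbors can be once latent variables are allowed. Chickering and Meek (2002) study GES when no DAG in the search space represents the truth perfectly. In our example the truth belongs to the search space and its parameters are generic. We take the notion of algebraic equivalence from van Ommen and Mooij (2017).

**Search with latent variables.** Local optima have been observed for greedy search over bow-free diagrams (Nowzohour et al., 2017) and for continuous optimization over mixed graphs (Asiaee et al., 2026). Those observations concern particular algorithms and graph classes. Hu and Evans (2024) assume an analogue of Meek's conjecture for ancestral graphs, which encode conditional independences only. Theorem 1 quantifies over all latent DAGs and all their equality constraints. We know of no earlier proof that the dimension difference between consecutive models of this class is unbounded.

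**Borrowed ideas.** Lemma 4 below adapts the reasoning behind FCI orientation and Y structures (Spirtes et al., 2000; Mani et al., 2006). The second half of the proof of Lemma 2 is an elementary case of the choke point explanation of tetrads (Spirtes et al., 2000; Sullivant et al., 2010). Lemma 5 adapts the use of tetrads to locate a common cause of pure indicators (Silva et al., 2006). We prove the versions that we need.

## B Proofs

### B.1 Standard Facts and an Auxiliary Lemma

We use three standard facts.

- **(F1)** By (1), $\sigma_{xy}$ is a linear form in $\omega$ over the field $\mathbb R(F)$. It involves exactly the $\omega_v$ with $v\in\mathrm{An}(x)\cap\mathrm{An}(y)$.
- **(F2)** We have $\sigma_{xy\cdot\mathbf S}\equiv0$ if and only if $\mathbf S$ d-separates $x$ and $y$ (Spirtes et al., 2000). For d-connection it suffices to have a walk, possibly with repeated vertices and edges, whose collider occurrences lie in $\mathrm{An}(\mathbf S)$ and whose other occurrences lie outside $\mathbf S$ (Shachter, 1998).
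- **(F3)** The rank of $(B_{xv})_{x\in\mathbf A,v\in\mathbf J}$ over $\mathbb R(F)$ is the least size of a vertex set that meets every directed path from $\mathbf J$ to $\mathbf A$. This combines the Lindström–Gessel–Viennot lemma with Menger's theorem (see Sullivant et al., 2010).

An intermediate graph satisfies every constraint of $\mathcal G^\dagger$. In the other direction, a polynomial in $\Sigma$ that is nonzero at some parameter value of $\mathcal G^*$ does not vanish identically in an intermediate graph. The same applies to partial covariances and regression coefficients, after clearing their positive denominators. We call this second observation *transfer from $\mathcal G^*$*.

**Lemma 4.** *Let $\mathcal G$ be intermediate. Let $u$ be a probe or a collector, and let $\mathbf S$ be its parent set in $\mathcal G^*$. Let $y\notin\mathbf S\cup\{u\}$ be an observed variable with $\sigma_{uy\cdot\mathbf S}\equiv0$ in $\mathcal G$. Suppose that a vertex $v\notin\mathbf S$ of $\mathcal G$ has*

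- *a directed path to $y$, possibly of length zero, that avoids $\mathbf S$, and*
- *a directed path to some $x\in\mathbf S$ that meets $\mathbf S$ only at $x$.*

*Then $x\in\mathrm{An}(u)$ in $\mathcal G$.*

*Proof.* Suppose that $x\notin\mathrm{An}(u)$, and put $\mathbf Z=(\mathbf S\cap\mathrm{An}(\{u,x\}))\setminus\{x\}$. Keeping only the edge $x\to u$ of $\mathcal G^*$ makes $\sigma_{ux\cdot\mathbf Z}$ nonzero. By transfer and (F2), $\mathcal G$ contains a path $\pi$ that d-connects $u$ and $x$ given $\mathbf Z$.

Every vertex of $\pi$ lies in $\mathrm{An}(\{u,x\}\cup\mathbf Z)=\mathrm{An}(\{u,x\})$. The interior noncolliders of $\pi$ lie outside $\mathbf Z$, and hence outside $\mathbf S$. Its colliders lie in $\mathrm{An}(\mathbf Z)\subseteq\mathrm{An}(\mathbf S)$. Its last edge points into $x$, because a child of $x$ can be an ancestor of neither $u$ nor $x$.

Extend $\pi$ by $x\leftarrow\cdots\leftarrow v\to\cdots\to y$. The vertex $x\in\mathbf S$ becomes a collider, and all new occurrences are noncolliders outside $\mathbf S$. By (F2), $u$ and $y$ are d-connected given $\mathbf S$, a contradiction. ∎

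### B.2 Proof of Lemma 1

*The constraints.* In $\mathcal G^\dagger$, each $y\in\mathbf K$ is a linear function of $\mathbf S_{\mathbf K}$ plus a combination of $\epsilon_z,h_z,g_z$ with $z\in\mathbf K$. That combination is independent of $(\mathbf S_{\mathbf K},T_{\mathbf K})$, which gives (C1). Similarly, $P_l$ is a linear function of $\mathbf C_l$ plus a term independent of both towers, which gives (C2).

For (C3), write $Y=fP+U$, where $f$ is the coefficient of $P\to Y$. The variable $a$ depends only on $\epsilon_x,h_x,g_x$ for $x$ in layers $1,\dots,l-1$ of its tower. None of these enters $U$ or $T$. The variables $U$ and $T$ also share no source, since $h_Y$ is not a parent of $T$. Hence

$$\sigma_{aT}=0,\qquad\sigma_{aY}=f\sigma_{aP},\qquad\sigma_{TY}=f\sigma_{TP},$$

and (C3) follows.

*The fit.* Take parameters of $\mathcal G^*$ such that $\sigma_{TP}\ne0$ for every pair $T,P$ in (C3). Positive edge coefficients have this property. Define residuals as follows.

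- For a tower variable or collector $x$, let $e_x$ be its residual after regression on its observed parents in $\mathcal G^\dagger$.
- For a probe $T$, let $e_T=T$.
- For $Y=Y_{P,\mathbf K}$ and $T=T_{\mathbf K}$, let $e_Y=Y-(\sigma_{TY}/\sigma_{TP})P$.

These equations assign coefficients to all edges of $\mathcal G^\dagger$ between observed variables. It remains to generate the covariance matrix of $e$ from the latent variables and noise terms of $\mathcal G^\dagger$. This matrix has the following zeros.

- The residuals of tower variables and collectors are mutually uncorrelated. Within a tower they are successive regression residuals, the two towers are independent, and $e_P$ is the noise term of $P$ in $\mathcal G^*$.
- For such an $x$, we have $\mathrm{cov}(e_x,e_{T_{\mathbf K}})=0$ unless $x\in\mathbf S_{\mathbf K}$, because $\mathbf S_{\mathbf K}$ is an initial segment of its tower.
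- For $Y=Y_{P_l,\mathbf K}$, we have $\mathrm{cov}(e_x,e_Y)=0$ when $x$ lies in layers $1,\dots,l-1$ of the tower of $P_l$. Those layers are independent of $(P_l,Y)$ in $\mathcal G^*$.
- For the same $Y$, we have $\mathrm{cov}(e_Y,e_{T_{\mathbf K}})=0$ by the definition of $e_Y$.

Give every latent variable variance one. For a tower variable or collector $x$, put $s_x=\sqrt{\mathrm{var}(e_x)/3}$. Assign the following coefficients wherever the edges exist.

| Edge | Coefficient |
|---|---|
| $h_x\to x$ and $g_x\to x$ | $s_x$ |
| $h_x\to T$ | $\mathrm{cov}(e_x,e_T)/s_x$ |
| $g_x\to Y$ | $\mathrm{cov}(e_x,e_Y)/s_x$ |
| $h_Y\to Y$ | $1$ |
| $h_Y\to T$ | $\mathrm{cov}(e_Y,e_T)$ |

Assign the remaining variance of $e_x$, which is positive, to the noise term of $x$. By the zeros listed above, all covariances of $e$ are now matched, except for a remainder matrix on the probes and a remainder matrix on the outcomes.

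None of the coefficients chosen so far depends on the true noise variances of the probes and outcomes. Increasing those variances only increases the diagonals of the two remainders. When they are large enough, both remainders are positive definite. Each can then be written as $\eta I+LL^T$ with $\eta>0$ and $L$ square, and is realized by the noise terms and the latents of the fourth kind. Isolated variables keep their variances.

The conditions used are open, so they define a nonempty open set $\Theta$. A polynomial vanishing on $\mathcal M(\mathcal G^\dagger)$ vanishes for the parameters in $\Theta$, and hence for all parameters of $\mathcal G^*$. Thus $\mathcal G^*\preceq\mathcal G^\dagger$. ∎

### B.3 Proof of Lemma 2

Suppose that $\sigma_{ad}\not\equiv0$ in $\mathcal G$, where $a\in\mathbf D_{<l}$ and $d\in\mathbf D_l$. Put $P=P_l$.

*Step 1: $\sigma_{aP}\not\equiv0$.* Suppose otherwise, so that $\mathrm{An}(a)\cap\mathrm{An}(P)=\emptyset$. By transfer and (F1), every member of $\mathbf C_l$ shares an ancestor with $P$. Therefore no member of $\mathbf C_l$ is an ancestor of $a$.

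Choose $v\in\mathrm{An}(a)\cap\mathrm{An}(d)$. Then $v\notin\mathbf C_l$, and any directed path from $v$ to $a$ avoids $\mathbf C_l$. Let $x$ be the first member of $\mathbf C_l$ on a directed path from $v$ to $d$. It exists because $d\in\mathbf C_l$. By (C2) and Lemma 4, $x\in\mathrm{An}(P)$. Hence $v\in\mathrm{An}(a)\cap\mathrm{An}(P)$, a contradiction.

*Step 2: the other tower is locked.* Let $\mathbf K$ be one of its probed blocks, and put $T=T_{\mathbf K}$ and $Y=Y_{P,\mathbf K}$. By transfer, $\sigma_{TP}\not\equiv0$. Step 1 and (C3) give an identity of rational functions,

$$\beta:=\frac{\sigma_{aY}}{\sigma_{aP}}=\frac{\sigma_{TY}}{\sigma_{TP}}.$$

The first fraction involves $\omega_v$ only for $v\in\mathrm{An}(a)$, and the second only for $v\in\mathrm{An}(T)$. These sets are disjoint, because $\sigma_{aT}\equiv0$. So $\beta$ does not depend on $\omega$, that is, $\beta\in\mathbb R(F)$. Comparing coefficients of $\omega_v$ in $\sigma_{TY}=\beta\sigma_{TP}$ gives

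$$B_{Yv}=\beta B_{Pv}\qquad\text{for all }v\in\mathrm{An}(T).$$

Suppose that some $x\in\mathbf S_{\mathbf K}$ is an ancestor of $T$. Then $\mathrm{An}(x)\subseteq\mathrm{An}(T)$, so (1) gives $\sigma_{xY}=\beta\sigma_{xP}$. Therefore

$$\sigma_{xY}\sigma_{TP}-\sigma_{xP}\sigma_{TY}\equiv0.\tag{2}$$

Now choose $x'\in\mathbf S_{\mathbf K}\setminus\{x\}$. In $\mathcal G^*$, keep only the edges $x\to Y$, $x'\to T$ and $x'\to P$, with unit coefficients and unit noise variances. The left side of (2) then equals $1$. This contradicts transfer, so the tower is locked. ∎

### B.4 Proof of Lemma 3

Fix a probed block $\mathbf K$ in layer $l$ of the locked tower, and write $\mathbf S=\mathbf S_{\mathbf K}$. Let

$$R^{\mathbf K}=\Sigma_{\mathbf K\mathbf S}\Sigma_{\mathbf S\mathbf S}^{-1}$$

be the regression matrix of $\mathbf K$ on $\mathbf S$.

*Step 1: a path formula for $R^{\mathbf K}$ in $\mathcal G$.* Consider a directed path, possibly of length zero, from $\mathrm{An}(\mathbf S)$ to some $y\in\mathbf K$. Let $v$ be its last vertex in $\mathrm{An}(\mathbf S)$. We claim that $v\in\mathbf S$.

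If not, the part of the path from $v$ to $y$ avoids $\mathbf S$. The vertex $v$ also has a directed path that first meets $\mathbf S$ at some $x$. By (C1) and Lemma 4, $x\in\mathrm{An}(T_{\mathbf K})$, which is impossible in a locked tower. This proves the claim. In particular, $\mathbf K\cap\mathrm{An}(\mathbf S)=\emptyset$.

Starting from $y$, repeatedly substitute the structural equations of the vertices outside $\mathrm{An}(\mathbf S)$. By the claim, the result is

$$y=\sum_{x\in\mathbf S}W_{yx}\,x+\xi_y .$$

Here $W_{yx}$ is the total weight of the directed paths from $x$ to $y$ whose later vertices all lie outside $\mathrm{An}(\mathbf S)$, and $\xi_y$ is a combination of noise terms of vertices outside $\mathrm{An}(\mathbf S)$. Since $\xi_y$ is independent of $\mathbf S$, we have $R^{\mathbf K}=W$. Thus $R^{\mathbf K}$ depends only on the coefficients of edges whose head lies in

$$\mathbf E_{\mathbf K}=\mathrm{An}(\mathbf K)\setminus\mathrm{An}(\mathbf S_{\mathbf K}).$$

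If $\mathbf K'$ is a later probed block of the same tower, then $\mathbf K\subseteq\mathbf S_{\mathbf K'}$. The sets $\mathbf E_{\mathbf K}$ are therefore pairwise disjoint.

*Step 2: values of $R^{\mathbf K}$ in $\mathcal G^*$.* Give every noise term of $\mathcal G^*$ variance one. For an arbitrary matrix $\Gamma$, choose the edge coefficients so that

$$\mathbf M_l=\mathbf K+\Gamma\,\mathbf D_{<l}+\epsilon_{\mathbf M_l},$$

and set all other coefficients to zero. This is possible because $|\mathbf M_l|=|\mathbf K|$. As $\mathbf M_l\cup\mathbf D_{<l}\subseteq\mathbf S$, we get

$$\mathbb E[\mathbf K\mid\mathbf S]=\tfrac12\mathbf M_l-\tfrac12\Gamma\,\mathbf D_{<l}.\tag{3}$$

*Step 3: the dimension.* The columns of $R^{\mathbf K}$ indexed by $\mathbf D_{<l}$ contain $(l-1)k^3$ entries. By (3), these take arbitrary values in $\mathcal G^*$. By transfer, they are algebraically independent as functions of the parameters of $\mathcal G$.

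By Step 1, the families belonging to different blocks depend on disjoint sets of parameters. Their union is therefore algebraically independent too. All its members are rational functions of $\Sigma$, so

$$\dim\mathcal G\ge\sum_{l=2}^{k}k\cdot(l-1)k^3=k^4\binom k2 .$$

*Step 4: the tower is not quiet.* By (3) and transfer, $R^{\mathbf K}_{dm}\not\equiv0$ for some $d\in\mathbf K$ and $m\in\mathbf M_l$. By Step 1, $m$ is an ancestor of $d$ in $\mathcal G$. For any $a\in\mathbf D_{<l}$, transfer gives $\sigma_{am}\not\equiv0$. A common ancestor of $a$ and $m$ is also an ancestor of $d$, so $\sigma_{ad}\not\equiv0$ by (F1). ∎

### B.5 Proof of Theorem 1

*Part 1.* Let $\mathcal G$ be intermediate, and suppose that one tower is not quiet. By Lemma 2 the other is locked, and by Lemma 3 it is not quiet either. By Lemma 2 again, the first tower is locked. So either both towers are quiet or both are locked.

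If both are quiet, the large tower supplies $b^4\binom b2$ distinct covariances that vanish on $\mathcal V(\mathcal G)$. Hence $\dim\mathcal G\le r_n$. If both are locked, Lemma 3 gives

$$\dim\mathcal G\ge b^4\binom b2=\binom{n+1}2-r_n .$$

The first case contains $\mathcal G^*$, and the second contains $\mathcal G^\dagger$. Since $n=b^3+O(b^2)$, we have $r_n=O(b^5)=O(n^{5/3})$.

*Part 2.* In a high graph both towers are locked. Deleting edges creates no new ancestors, so they remain locked in every subgraph. If the subgraph is intermediate, it is high by Lemma 3.

*Part 3.* In the large tower, let $\mathbf I$ be the union of the first $\lfloor b/2\rfloor$ sets $\mathbf D_l$, and let $\mathbf J$ be the union of the next $\lfloor b/2\rfloor$. Both have size

$$s=b^2\lfloor b/2\rfloor=n/2-O(n^{2/3}).$$

In a low graph, $\Sigma_{\mathbf I\mathbf J}\equiv0$. In a high graph, let the generic rank of this block be $s-t$. The condition $\mathrm{rank}\,\Sigma_{\mathbf I\mathbf J}\le s-t$ has codimension $t^2$, so $t\le\sqrt{r_n}$.

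Deleting an edge $u\to v$ with coefficient $f$ replaces $\mathbf X$ by $\mathbf X-f\,w\,u$, where $w=(B_{xv})_{x\in\mathbf X}$. This changes $\Sigma$ by a matrix of the form $wz^T+zw^T$, which has rank at most two. After fewer than $(s-\sqrt{r_n})/2$ deletions, we therefore still have $\Sigma_{\mathbf I\mathbf J}\not\equiv0$. Adding vertices and edges preserves this. Finally, $(s-\sqrt{r_n})/2=n/4-O(n^{5/6})$. ∎

### B.6 Proofs of Corollaries 1 and 2

For Corollary 1, let $\mathcal G_0$ be a low graph of largest dimension. Among the high graphs above it, which include $\mathcal G^\dagger$, let $\mathcal G_1$ have least dimension. Any graph between $\mathcal G_0$ and $\mathcal G_1$ is intermediate. By irreducibility, it is equivalent to $\mathcal G_0$ if it is low, and to $\mathcal G_1$ if it is high. The two varieties are thus consecutive, and their dimensions differ by at least $\binom{n+1}2-2r_n$. No difference can exceed $\binom{n+1}2$. ∎

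For Corollary 2, every supergraph of $\mathcal G^\dagger$ fits $\Sigma^*$ by Lemma 1, so the extra edges can be deleted one at a time. From $\mathcal G^\dagger$ onward, no step enlarges the variety. By Assumption 1, each variety reached still contains $\mathcal V(\mathcal G^*)$, so every graph reached is intermediate. Steps (E) preserve the dimension. Steps (D) preserve being high by Theorem 1(2), and the additional edits preserve it by Theorem 1(3). ∎

### B.7 Proof of Theorem 2

A step (E) may lead to a graph that no longer looks like a measurement model. We first show that the original variables can still be located in it.

Suppose that the covariances among $x_1,\dots,x_6$ are nonzero for every $x$. Define an $n\times n$ matrix $\Phi=\Phi(\Sigma)$ by

$$\Phi_{xy}=\sigma_{x_1y_1}\quad(x\ne y),\qquad\Phi_{xx}=\frac{\sigma_{x_1x_2}\sigma_{x_1x_3}}{\sigma_{x_2x_3}} .$$

Let $\mathcal H$ be any graph with $\widetilde{\mathcal G}^*\preceq\mathcal H\preceq\widetilde{\mathcal G}^\dagger$. Then $\Phi$ is defined on a Zariski dense open subset of $\mathcal V(\mathcal H)$. Let $\mathcal U(\mathcal H)$ be the Zariski closure of its image.

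Every model is invariant under rescaling its observed variables. It follows that $\mathcal U(\mathcal H)$ is invariant under $\Phi\mapsto\Lambda\Phi\Lambda$ for invertible diagonal $\Lambda$. In $\widetilde{\mathcal G}$, the matrix $\Phi$ is the covariance matrix of the original variables, rescaled by the coefficients of the edges $x\to x_1$. Therefore

$$\mathcal V(\mathcal G^*)\subseteq\mathcal U(\mathcal H)\subseteq\mathcal V(\mathcal G^\dagger),\qquad\dim\mathcal H\ge\dim\mathcal U(\mathcal H).\tag{4}$$

On $\mathcal V(\widetilde{\mathcal G}^\dagger)$, renumbering the children of each $x$ only rescales $\Phi$, by factors of the form $\sigma_{x_ix_j}/\sigma_{x_1x_j}$ with $j\notin\{1,i\}$. So $\mathcal U(\mathcal H)$ does not depend on the numbering.

**Lemma 5.** *There are distinct vertices $c_x$ of $\mathcal H$ such that the graph $\mathcal H^\circ$, obtained by observing exactly the $c_x$, satisfies $\mathcal V(\mathcal H^\circ)=\mathcal U(\mathcal H)$. The same vertices work for every subgraph $\mathcal H'$ of $\mathcal H$ with $\widetilde{\mathcal G}^*\preceq\mathcal H'$.*

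*Proof.* Fix $x$ and abbreviate $\sigma_{x_ix_j}$ to $\sigma_{ij}$. For $i\ne j$ these are nonzero linear forms in $\omega$ over $\mathbb R(F)$. From $\widetilde{\mathcal G}^\dagger$, the graph $\mathcal H$ inherits the constraints

$$\sigma_{12}\sigma_{34}\equiv\sigma_{13}\sigma_{24}\equiv\sigma_{14}\sigma_{23}.$$

By unique factorization, each product has one factor proportional to $\sigma_{12}$ and the other proportional to $\sigma_{34}$. Fix such a labeling of the factors. The three index pairs of the first kind form a triangle or a star in $\{1,2,3,4\}$. If they form a star, the other three form a triangle. After renumbering, we may thus assume that $\sigma_{12},\sigma_{13},\sigma_{23}$ are proportional over $\mathbb R(F)$.

By (F1), the set $\mathbf J_x=\mathrm{An}(x_i)\cap\mathrm{An}(x_j)$ is nonempty and is the same for all distinct $i,j\le3$. Write $\sigma_{13}=\rho\,\sigma_{23}$ with $0\ne\rho\in\mathbb R(F)$. Comparing coefficients gives $B_{x_1v}=\rho B_{x_2v}$ for $v\in\mathbf J_x$. The same argument applies to $x_3$, so the matrix $(B_{x_iv})_{i\le3,\,v\in\mathbf J_x}$ has rank one.

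By (F3), a single vertex $c_x$ lies on every directed path from $\mathbf J_x$ to $\{x_1,x_2,x_3\}$. Every vertex of $\mathbf J_x$ has a path to each of the three, so $c_x\in\mathbf J_x$ and $\mathbf J_x=\mathrm{An}(c_x)$. Put $\lambda_{x,i}=B_{x_ic_x}$. Then $B_{x_iv}=\lambda_{x,i}B_{c_xv}$ for $v\in\mathbf J_x$, and (1) gives

$$\sigma_{x_ix_j}\equiv\lambda_{x,i}\lambda_{x,j}\,\sigma_{c_xc_x}\qquad(i\ne j,\ \ i,j\le3).\tag{5}$$

Carry this out for every $x$. For $y\ne x$, the graph $\mathcal H$ also inherits the constraint $\sigma_{x_1y_1}\sigma_{23}\equiv\sigma_{x_2y_1}\sigma_{13}$. Thus $\sigma_{x_1y_1}=\rho\,\sigma_{x_2y_1}$, and (F1) gives $\mathrm{An}(x_1)\cap\mathrm{An}(y_1)\subseteq\mathbf J_x$. By symmetry this intersection also lies in $\mathbf J_y$, so it equals $\mathbf J_x\cap\mathbf J_y$. Hence

$$\sigma_{x_1y_1}\equiv\lambda_{x,1}\lambda_{y,1}\,\sigma_{c_xc_y}.\tag{6}$$

By (5) and (6), $\Phi=\Lambda\,\mathrm{Cov}\big((c_x)_x\big)\,\Lambda$, where $\Lambda=\mathrm{diag}(\lambda_{x,1})$ is generically invertible. The matrix $\Phi$ is generically nonsingular by (4), so the $c_x$ are distinct. Invariance under rescaling now gives $\mathcal V(\mathcal H^\circ)=\mathcal U(\mathcal H)$.

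Equations (5) and (6) are polynomial identities, so they persist when edge coefficients are set to zero. If the resulting subgraph satisfies $\widetilde{\mathcal G}^*\preceq\mathcal H'$, the left sides of (5) remain nonzero, and so do the $\lambda_{x,i}$. The previous paragraph then applies to $\mathcal H'$. ∎

We now prove the theorem. Choose the parameters of $\widetilde{\mathcal G}^*$ so that those among the latent variables lie in $\Theta$ and Assumption 1 holds for $\widetilde{\mathcal G}^*$. This is almost every point of a nonempty open set. By Lemma 1, $\widetilde{\mathcal G}^\dagger$ fits the resulting covariance.

The graph $\widetilde{\mathcal G}^\dagger$ has at most $3n=p/2$ latent variables and no edge leaving an observed variable. After adding isolated latents, it is a subgraph of a DAG in the initial state of LGES. Every graph obtained by deleting some of the extra edges fits. This proves part 1.

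By Assumption 1, every graph $\mathcal H$ reached afterwards satisfies $\widetilde{\mathcal G}^*\preceq\mathcal H\preceq\widetilde{\mathcal G}^\dagger$. By (4) and Lemma 5, $\mathcal H^\circ$ is intermediate. We show by induction that it is high.

At the start, $\mathcal U(\mathcal H)=\mathcal V(\mathcal G^\dagger)$. A step (E) leaves $\mathcal V(\mathcal H)$ unchanged, and hence also $\mathcal U(\mathcal H)$. For a step (D) from $\mathcal H$ to $\mathcal H'$, Lemma 5 lets us take $(\mathcal H')^\circ$ to be a subgraph of $\mathcal H^\circ$. It is then high by Theorem 1(2).

By (4), every graph reached therefore satisfies

$$\dim\mathcal H\ge\binom{n+1}{2}-r_n=\frac{p^2}{72}-O(p^{5/3}).$$

On the other hand, a covariance matrix of $\widetilde{\mathcal G}^*$ is a polynomial function of a point of $\mathcal V(\mathcal G^*)$, $p$ edge coefficients and $p$ noise variances. Hence $\dim\widetilde{\mathcal G}^*\le r_n+2p=O(p^{5/3})$. ∎

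## C Limitations

These are worst-case results. We show that the traps can be reached and cannot be left by deletion, but not that a typical run reaches them. The argument that locked towers stay locked applies already at $b=2$, with 34 observed variables, while the two dimension bounds first separate at $b=10$, with 1322. We do not claim that the exponent $5/3$ or the constant $1/72$ is optimal. Searches that move to larger or incomparable models are outside the scope of Corollary 2 and Theorem 2.
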